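# The Memory Cost of Curvature in Multi-Output Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent online Newton method learns a nonlinear model with $m$ outputs and $d$ regressors while storing a single $d\times d$ gain matrix. Its cumulative prediction error is logarithmic in the horizon $n$, but the constant in the bound grows with the condition number $\rho$ of the link. We show that limited memory forces this growth. For an explicit smooth link with Gaussian noise, and horizons above a fixed polynomial, every learner with $S$ bits has worst-case expected error
$$\Omega\Big(\frac1G\cdot\frac{\rho d}{\sqrt S}\cdot md\log n\Big),\qquad G=e^{O(\sqrt{\log\rho})},$$
whenever $d^2+md\le S\le\min\{m,\rho^2\}d^2/G$. Deterministic regressors suffice. When the parameter lies in a small known ball, as it may in the lower bound, a sampled Newton method matches this trade-off up to $G$ and logarithmic factors. In that setting, $O(md^2\log^2n)$ bits remove the dependence on $\rho$. For softmax classification, in a suitable range of dimensions and horizons, memory below $md^2/G$ forces a constant exponential in the logit range, even for improper learners.

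## 1 Introduction

Anonymous (2027) studies online prediction in the model $\mathbb E[y_{k+1}\mid\mathcal F_k]=f(\Theta^{*\top}\phi_k)$ with dependent data, and proves that a Newton-type recursion has cumulative error $O(\log n)$ almost surely. The recursion replaces each $m\times m$ curvature matrix by its least eigenvalue. All outputs can then share one gain matrix, and storage falls from $m^2d^2$ numbers to $d^2+md$. The constant in the analysis depends polynomially on the ratio $\rho=M_f/m_f$ of the extreme eigenvalues of the Jacobian of $f$. We ask how far that constant can be reduced with this storage, and how it falls as storage grows.

Sharing one matrix among outputs goes back at least to Böhning (1992). For logistic models, Hazan et al. (2014) showed that proper learners cannot in general have logarithmic regret with a constant polynomial in the logit range. Improper prediction removes this obstacle (Foster et al., 2018). Efficient multiclass versions keep a full second-order matrix (Jézéquel et al., 2021; Agarwal et al., 2022). Sketching and sampling reduce the cost of Newton updates (Luo et al., 2016; Calandriello et al., 2017). These results do not say how much memory is necessary.

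Memory lower bounds for regression and optimization mostly concern one vector in $\mathbb R^d$ and $O(d^2)$ bits (Sharan et al., 2019; Marsden et al., 2022; Menart et al., 2026; OpenAI, 2026). The closest in technique is Blanchard (2024), who uses nested periods and resampled random subspaces to obtain query lower bounds polynomial in the inverse accuracy. Our tree of subspaces borrows that recursive idea. The preprint *Information Required to Preserve Past Learning* (2027) treats a different question, the compression of a multi-output history for a later update.

Our problem begins above $d^2$ bits, and it is not a direct sum of scalar problems. For a linear link, one matrix serves every output. For a nonlinear link, each observation still informs all outputs. Our contributions are as follows.

- We prove a lower bound for arbitrary learners, with memory ranging from $d^2+md$ to nearly $\min\{m,\rho^2\}d^2$ bits. To our knowledge, it is the first bound relating memory to the conditioning of a multi-output link.
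- We give a local algorithm that matches it up to subpolynomial and logarithmic factors. The optimal constant falls like $\rho d/\sqrt S$ and then, if $m\ll\rho^2$, drops abruptly to $O(1)$ near $S=md^2$.
- We extend the lower bound to well-specified softmax classification with at most $d/2$ non-reference classes.

Section 2 gives the setting, Section 3 the algorithm and Section 4 the results. The proofs are in the appendices.

## 2 Problem Setup

### 2.1 Models and Assumptions

Let $y_{k+1}=f(\Theta^{*\top}\phi_k)+e_{k+1}$ for $0\le k<n$, with $\Theta^*\in\mathbb R^{d\times m}$. The cumulative prediction error is
$$R_n=\sum_{k<n}\ell\big(f(\Theta^{*\top}\phi_k),\hat y_{k+1}\big),$$
where $\ell(y,\hat y)=\frac12\|y-\hat y\|^2$ except in Example 2.

**Definition 1.** An *$S$-bit learner* has a state in $\{0,1\}^S$. It predicts from its state and $\phi_k$, and computes its next state from these and $y_{k+1}$. Both maps are arbitrary measurable functions. They may depend on $k$, $n$, all known model constants and a free random tape.

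**Assumption 1.** *Each $\phi_k$ is $\mathcal F_k$-measurable with $\|\phi_k\|\le N$. Moreover $\|\Theta^*-\Theta^\circ\|_F\le r$, where $\Theta^\circ$ and $r>0$ are known and $\|\Theta^\circ\|_F+r\le L$.*

**Assumption 2.** *$\mathbb E[e_{k+1}\mid\mathcal F_k]=0$ and $\mathbb E[e_{k+1}e_{k+1}^\top\mid\mathcal F_k]\preceq I$.*

**Assumption 3.** *On $\|x\|\le NL$, the Jacobian $J_f$ is continuous and symmetric with $I\preceq J_f\preceq\rho I$, where $\rho\ge2$.*

Unit noise level and $m_f=1$ are normalizations, obtained by rescaling the outputs and the parameter. We call $r$ *small* if $2\rho Nr\le1$ and, on the ball of Assumption 3,
$$\|x-x'\|\le2Nr\quad\Longrightarrow\quad\|J_f(x)-J_f(x')\|\le\tfrac12 .$$
By uniform continuity, all $r$ near zero are small. Our lower bounds allow arbitrarily small $r$, so they do not come from a poor initial estimate.

Throughout, $c$ and $C$ denote positive absolute constants, and
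$$p=\big\lceil\sqrt{\log_2\rho}\,\big\rceil,\qquad G=2^{12p}=\rho^{o(1)}.$$

### 2.2 Examples

**Example 1 (Smoothed leaky rectifier).** The link acts componentwise and vanishes at $0$. Its derivative is $1$ on $(-\infty,-1]$, is $\rho$ on $[1,\infty)$, and is affine in between. The noise is i.i.d. $\mathcal N(0,I)$. Column $i$ of $\Theta^\circ$ is $8(m^2,mi,i^2,0,\dots,0)^\top$. We take $N=3$, $L=15m^3$ and $r\le1$. Every $r\le1/(6\rho)$ is small.

**Example 2 (Softmax).** There are $m+1$ classes, the last with logit zero, and $m\le d/2$. Labels are drawn from the model, and $\ell$ is the KL divergence. The top $m\times m$ block of $\Theta^\circ$ is $-\beta(\mathbf 1\mathbf 1^\top-I)$, with $\beta\ge3$, and its other entries vanish. We take $N=2$, $L=m\beta+1$ and $r\le1$. Assumption 3 is not imposed here, and we define $\rho=e^{(\beta-1)/2}$.

Both examples belong to the framework of Anonymous (2027); see Appendix B.

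## 3 A Sampled Online Newton Method

The method adds a sparse sample of full curvature terms to a shared matrix. The sampling rule is a block form of online row sampling (Cohen et al., 2016); Calandriello et al. (2017) also use leverage sampling inside a Newton update. Here a weight $\lambda\in[1,\rho^2]$ on the shared matrix controls the sample size, and the residual is reweighted so that the error grows only by $\sqrt\lambda$. We identify $\mathbb R^{d\times m}$ with $\mathbb R^d\otimes\mathbb R^m$.

**Algorithm 1.** Set $\hat\Theta_0=\Theta^\circ$ and $H_0=\rho^2N^2I$. In round $k$:

1. Predict $\hat y_{k+1}=f(\hat\Theta_k^\top\phi_k)$.
2. Round the entries of $\phi_k$ toward zero to multiples of $N/(nd)$, obtaining $\bar\phi_k$. Put $J_k=J_f(\Theta^{\circ\top}\bar\phi_k)$ and $C_k=\bar\phi_k\bar\phi_k^\top\otimes J_k^2$.
3. Let $\pi_k\le1$ be the least integer power of two that is at least $\|H_k^{-1/2}C_kH_k^{-1/2}\|$. Draw a fresh coin $b_k\sim\mathrm{Bernoulli}(\pi_k)$ and set
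$$H_{k+1}=H_k+\lambda\bar\phi_k\bar\phi_k^\top\otimes I+(b_k/\pi_k)C_k.$$
If $\bar\phi_k=0$, take $\pi_k=b_k=0$ and $H_{k+1}=H_k$.
4. With $\Gamma_k=\lambda I+4\sqrt\lambda J_k$, form
$$\hat\Theta_k+H_{k+1}^{-1}\big(\bar\phi_k\otimes\Gamma_k(y_{k+1}-\hat y_{k+1})\big).$$
Project it onto $\{\|\Theta-\Theta^\circ\|_F\le r\}$ in the $H_{k+1}$-norm. Round the entries of $\Theta-\Theta^\circ$ toward zero to multiples of $r/(n^2md)$, obtaining $\hat\Theta_{k+1}$.

The state consists of $\hat\Theta_k-\Theta^\circ$, the matrix $\sum_{j<k}\bar\phi_j\bar\phi_j^\top$, and the list of pairs $(\bar\phi_j,\log_2\pi_j)$ with $b_j=1$. These determine $H_k$. The algorithm freezes its state if the length of the list would exceed
$$\min\{12(\rho^2/\lambda)d\log(1+n),\ 3md\log(3n^2)\}.\tag{1}$$

## 4 Theoretical Guarantees

**Theorem 1 (Memory lower bound).** *In Example 1, suppose that*
$$d^2+md\le S\le\min\{m,\rho^2\}\,d^2/G,\qquad n\ge(md\rho/r)^8.$$
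*For every $S$-bit learner there are a parameter and a deterministic regressor sequence satisfying Assumption 1 for which*
$$\mathbb ER_n\ge\frac cG\cdot\frac{\rho d}{\sqrt S}\cdot md\log n.$$

**Theorem 2 (Local upper bound).** *Let Assumptions 1–3 hold with $r$ small. Let $n\ge md\rho L/r$ and $S\ge C(d^2+md)\log^2n$. For a suitable $\lambda$, Algorithm 1 is an $S$-bit learner with*
$$\mathbb ER_n\le C\max\Big\{1,\frac{\rho d\log n}{\sqrt S}\Big\}\,md\log n.$$
*If also $S\ge Cmd^2\log^2n$, one can take $\lambda=1$, and then $\mathbb ER_n\le Cmd\log n$.*

**Corollary 1 (The trade-off).** *Fix $0<a\le b$ and $s>0$. Let $\rho\to\infty$ with $m=\lceil\rho^a\rceil$, $d=\lceil\rho^b\rceil$, $S=\lceil\rho^sd^2\rceil$, $r=1/(6\rho)$, $n\ge(md\rho/r)^8$ and $\log n=\rho^{o(1)}$. In Example 1, the minimax value $\mathcal R$ of $\mathbb ER_n$ over $S$-bit learners satisfies*
$$\frac{\mathcal R}{md\log n}=\begin{cases}\rho^{\,1-s/2+o(1)},&s<\min\{a,2\},\\ O(1),&s>\min\{a,2\}.\end{cases}$$

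For $a<2$, the constant therefore falls from about $\rho/\sqrt m$ to $O(1)$ as $s$ crosses $a$.

**Theorem 3 (Softmax).** *In Example 2, suppose that $m\le\rho^2/G$, $d\ge G$, $S\le md^2/G$ and $n\ge(md\rho/r)^8$. For every $S$-bit learner there are a parameter and deterministic regressors satisfying Assumption 1, with all true logits in $[-\beta-1,1]$, for which*
$$\mathbb ER_n\ge c\,\frac\rho G\,d\sqrt m\log n=e^{\beta/2-O(\sqrt\beta)}\,d\sqrt m\log n.$$

With unlimited memory, the standard Bayes mixture over an $n^{-1/2}$-net has $\mathbb ER_n=O(md\log n)$ in Example 2, uniformly in $\beta$.

The next bound is a routine variant of the Online Newton Step analysis (Hazan et al., 2007). We record it because it needs neither a small radius nor a Jacobian evaluation.

**Proposition 1 (One gain matrix).** *Let Assumptions 1–3 hold, and put $\Sigma_k=2\rho N^2I+\sum_{j<k}\phi_j\phi_j^\top$. Start at $\Theta^\circ$ and predict $f(\hat\Theta_k^\top\phi_k)$. Let $\hat\Theta_{k+1}$ be the $\Sigma_{k+1}$-weighted projection of $\hat\Theta_k+\Sigma_{k+1}^{-1}\phi_k(y_{k+1}-\hat y_{k+1})^\top$ onto the parameter ball. In exact arithmetic,*
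$$\mathbb ER_n\le\rho\,md\log(1+n)+2\rho^2N^2r^2.$$

**Remark 1.** Consider any method that stores $O(d^2+md)$ words of $\rho^{o(1)}$ bits, such as a finite-precision implementation of Anonymous (2027). With the dimensions and horizons of Corollary 1, Theorem 1 forces a constant of at least $\rho^{1-o(1)}$. Proposition 1 attains $\rho$ with that many real numbers. Our lower bounds concern expected error at a finite horizon, so they are compatible with the almost-sure asymptotics of that paper.

## 5 Conclusion

For multi-output models, the dependence of logarithmic prediction error on the link's condition number is governed by memory. Corollary 1 gives the exact exponents of this trade-off in the local problem. The factor $G$ is large for moderate $\rho$, so the lower bounds are asymptotic in nature. It remains open whether $G$ can be made polylogarithmic, and whether Theorem 2 has a global version. We make no claim about the running time of Algorithm 1.

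## A Proofs of the Main Results

Both lower bounds use regressors that make one group of outputs much more informative than the rest.

**Definition 2.** A model is *$K$-switchable* if it has

- disjoint groups of outputs $\mathcal C_1,\dots,\mathcal C_K$ of a common size $q$, with $\mu:=Kq\ge m/2$;
- at least $d/2$ *free* input coordinates, on which $\Theta^\circ$ vanishes;
- contexts $c_1,\dots,c_K\in\mathbb R^d$ that vanish on the free coordinates and satisfy $\|c_g\|^2+1\le N^2$;

and if the following holds for some $\kappa\ge\rho^{-2}$. Let $P_g(u)$ be the law of $y$ when the argument of $f$ is $\Theta^{\circ\top}c_g+u$. For all $u,u'\in[-1,1]^m$ and all predictions $\hat y$,
$$\mathrm{KL}(P_g(u)\|P_g(u'))\le\frac\kappa2\Big(\rho^2\sum_{i\in\mathcal C_g}(u_i-u_i')^2+\sum_{i\notin\mathcal C_g}(u_i-u_i')^2\Big),\tag{2}$$
$$\ell\big(f(\Theta^{\circ\top}c_g+u),\hat y\big)\ge\frac{\kappa\rho^2}{400}\sum_{i\in\mathcal C_g}(u_i-\hat u_i)^2,\tag{3}$$
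where $\hat u$ is a measurable function of $(g,\hat y)$.

**Lemma 1.** *Let the model be $K$-switchable, with $\rho\ge2^{36}$, $r\le1$, $n\ge(md\rho/r)^8$ and*
$$2^{7p}(S+md)/d^2\le K\le\rho^2/8^p.$$
*For every $S$-bit learner there are a parameter and deterministic regressors satisfying Assumption 1 with*
$$\mathbb ER_n\ge c\,2^{-4p}\rho K^{-1/2}\,md\log n.$$

**Proof.** We bound the error on average over a random parameter and an independent random design. Their law does not depend on the learner, so we may fix its random tape. The idea is to reveal the parameter in small random subspaces that the learner cannot remember.

*Step 1: constants.* Let $D\in(d/4,d/2]$ be a power of two. Let $B\ge2$ be the largest power of two with
$$KB^{2p}2^p\le\rho^2.\tag{4}$$
Then $B\le2^p$ and $B^p\le\rho$. Maximality gives
$$(B/2)^p\ge2^{-5p/2}\rho/\sqrt K.\tag{5}$$
Since $p\ge6$, we have $\log\rho\le p^2\le2^p$ and $64\le2^p$. The lower bound on $K$ therefore yields
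$$S':=S+\mu D\log\rho\le\frac{KD^2}{4\cdot16^pB},\qquad\text{and hence}\qquad q\le\frac D{4\cdot16^pB}.\tag{6}$$
Put $D_l=D/2^l$ and $\eta=\mu D/4^p$. By (6), $\eta\ge2$, and $D_l/B$ is an integer of size at least $8$ for $l\le p$.

*Step 2: the instance.* Identify $D$ free coordinates with $\mathbb R^D$, and build a $B$-ary tree of depth $p$. A node at depth $l$ carries subspaces $E^1,\dots,E^K$ of dimension $D_l$. At the root they all equal $\mathbb R^D$.

At an internal node, independently for each $g$, draw uniformly random mutually orthogonal subspaces $W_0^g,\dots,W_B^g$ of $E^g$ with
$$\dim W_j^g=D_{l+1}/B\quad(j\ge1),\qquad\dim W_0^g=D_{l+1}-D_{l+1}/B.$$
Child $j$ carries $E_j^g=W_0^g\oplus W_j^g$. Write $\mathbf E$ for the space of $D\times\mu$ matrices whose columns in $\mathcal C_g$ lie in $E^g$ for each $g$. Define $\mathbf W_j$ and $\mathbf E_j$ likewise, and let $\Pi$ denote orthogonal projection.

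Let $Q=\lceil\rho^2\rceil+1$, $n_0=\lceil8md\rho/r^2\rceil$ and $n_h=n_0Q^h$. Phase $h=0,\dots,F-1$ uses an independent tree and visits its leaves in depth-first order. At a leaf, for each $g$ and each $x$ in an orthonormal basis determined by $E^g$, it presents the regressor $c_g+x$ for $n_h$ rounds. The phase has $T_h=B^pKD_pn_h$ rounds.

By (4), $\sum_{h<F}T_h\le dn_0Q^F$. Since $n\ge(dn_0Q)^2$, the horizon accommodates
$$F\ge\frac{\log n}{2\log Q}\ge\frac{\log n}{6\log\rho}\tag{7}$$
phases. Any remaining rounds use $\phi=0$.

Let the $Z_h$ be independent standard Gaussian $D\times\mu$ matrices conditioned on $\|Z_h\|_F^2\le2\mu D$, an event of probability at least $1/2$. Their entries are centered and uncorrelated, with variance at most $1$. Define $\alpha_h>0$ by
$$n_h\kappa\rho^2\alpha_h^2=B^p,\tag{8}$$
and set $\Theta^*=\Theta^\circ+U$, where $U=\sum_h\alpha_hZ_h$ is padded with zeros. Since $\alpha_0^2\le\rho/n_0$, every subsum has Frobenius norm at most $2\alpha_0\sqrt{2md}\le r$. Thus a round with regressor $c_g+x$ has observation law $P_g(u)$, where $u=U^\top x\in[-1,1]^m$.

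Fix a phase $h$. Condition on the trees and the matrices $Z_{h'}$ of all other phases. Write $\alpha=\alpha_h$, $Z=Z_h$ and $\bar U=U-\alpha Z$, which is now constant.

*Step 3: an information potential.* Put $s_l=\alpha B^{-l/2}$. Attach to each node three matrices in $\mathbf E$: a hidden part $V$, an offset $O$ and a residual $\zeta$. At the root they are $Z$, $\bar U$ and $0$. For a node at depth $l$, put $A_j=\Pi_{\mathbf W_j}V$ and define at child $j$
$$V_j=\sqrt B\,A_j,\qquad O_j=\Pi_{\mathbf E_j}(O+s_lA_0+\xi_j),\qquad\zeta_j=\Pi_{\mathbf E_j}(\zeta+\xi_j).$$
Here $\xi_j$ has fresh i.i.d. $\mathcal N(0,\alpha^2/(p\rho^2))$ entries and is used only in the analysis. Write $X^{(i)}$ for column $i$ of $X$. By induction, at depth $l$,
$$\Pi_{\mathbf E}U=O+s_lV-\zeta,\qquad\mathbb E\|V\|_F^2\le\mu D_l,\qquad\mathbb E(x^\top\zeta^{(i)})^2\le\alpha^2/\rho^2\tag{9}$$
for every unit vector $x$ determined by the tree.

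Let $\mathcal H$ consist of $\mathbf E$, $O$ and the learner's state on entering the node, together with the same data for all its ancestors. For $X$ lying in a $\mathcal G$-measurable subspace, let $\mathsf D(X\mid\mathcal G)$ be the expected KL divergence of its conditional law from the standard Gaussian on that subspace. The potential of the node is $\delta=\mathsf D(V\mid\mathcal H)$, with reference subspace $\mathbf E$.

Writing $\mathsf I$ for mutual information, we use the chain rule, the identity
$$\mathsf D(X\mid\mathcal G,Y)=\mathsf D(X\mid\mathcal G)+\mathsf I(X;Y\mid\mathcal G),$$
and the following standard bound. Let $Y$ be the observations in a block of rounds. Suppose that $X$ and $\mathcal G$ are determined by $Z$, the tree, the auxiliary noises and earlier observations. Then, for any $\mathcal G$-measurable vectors $u'\in[-1,1]^m$, one for each round,
$$\mathsf I(X;Y\mid\mathcal G)\le\sum_{\text{rounds}}\mathbb E\,\mathrm{KL}(P_g(u)\|P_g(u')).\tag{10}$$
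Indeed, given all those variables, $Y$ has law $\bigotimes P_g(u)$. Replacing its law given $\mathcal G$ by $\bigotimes P_g(u')$ can only increase the expected divergence.

By (4) and (8),
$$\Lambda:=T_h\kappa\mu\alpha^2/2=\frac{\mu D_pKB^{2p}}{2\rho^2}\le\eta/2.$$
The earlier phases have at most $T_h/\rho^2$ rounds. Apply (10) and (2) to them with $u'=\bar U^\top x$. Each round contributes at most $\kappa\rho^2\mu\alpha^2/2$, so
$$\delta_{\rm root}\le\log2+\Lambda\le\eta.\tag{11}$$

*Step 4: siblings share the potential.* Fix an internal node at depth $l$. Let $\mathcal T$ comprise the splittings at and below it, and the auxiliary noises of its proper descendants. Given $\mathbf E$, this is independent of $(V,\mathcal H)$. Let $Y_j$ be the observations made within child $j$, and set
$$\mathcal G_j=(\mathcal H,\mathcal T,A_0,\dots,A_{j-1},Y_1,\dots,Y_{j-1}),$$
$$\nu_j=\mathsf D(A_j\mid\mathcal G_j),\qquad\omega_j=\mathsf D(A_j,\dots,A_B\mid\mathcal G_j).$$
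The reference subspace for $A_j$ is $\mathbf W_j$. The chain rule gives $\omega_1\le\delta$, $\omega_{B+1}=0$ and
$$\omega_{j+1}=\omega_j-\nu_j+\mathsf I(A_{j+1},\dots,A_B;Y_j\mid\mathcal G_j,A_j).$$

For a round $c_g+x$ within child $j$, choose
$$u_i'=\begin{cases}x^\top(O+s_lA_0+s_lA_j)^{(i)}\text{ clipped to }[-1,1],&i\in\mathcal C_g,\\ x^\top\bar U^{(i)},&i\notin\mathcal C_g.\end{cases}$$
This vector is determined by $(\mathcal G_j,A_j)$. Since $x\in E_j^g$, (9) gives $|u_i-u_i'|\le|x^\top\zeta^{(i)}|$ for $i\in\mathcal C_g$. For outputs in other groups, $u_i-u_i'=\alpha x^\top Z^{(i)}$, and $x$ is independent of $Z$. For ungrouped outputs the difference is zero. Each round therefore contributes at most $\kappa\mu\alpha^2/2$ to (10). Summing over $j$,
$$\sum_{j=1}^B\nu_j\le\delta+\Lambda.\tag{12}$$

*Step 5: the subspaces are forgotten.* Child $j$ has information $\mathcal H_j=(\mathcal H,\mathbf E_j,O_j,M_j)$, where $M_j$ is the learner's state on entry. Both $\mathcal H_j$ and $\mathbf W_j$ are determined by $\mathcal G_j$, so
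$$\mathsf D(A_j\mid\mathcal H_j,\mathbf W_j)\le\nu_j.$$

Given $(\mathcal H,\mathbf E_j)$, the $W_j^g$ are independent uniform subspaces of the $E_j^g$. The expected divergence of their law given $\mathcal H_j$ from this uniform law is thus $\mathsf I(\mathbf W_j;O_j,M_j\mid\mathcal H,\mathbf E_j)$. Up to a known shift, $O_j$ is $s_lA_0$ plus independent Gaussian noise in dimension $\mu D_{l+1}$. Also $\mathbb E\|s_lA_0\|_F^2\le\alpha^2\mu D_{l+1}$. The Gaussian channel capacity bound gives
$$\mathsf I(\mathbf W_j;O_j,M_j\mid\mathcal H,\mathbf E_j)\le\tfrac12\mu D_{l+1}\log(1+p\rho^2)+S\le S'.$$

Let $t$ be the largest multiple of $q$ not exceeding $D/(2\cdot4^pB)$. By (6), $t\ge D/(4\cdot4^pB)$. Moreover $t\le D_{l+1}/(4B)$. Apply Lemma 2 of Appendix B conditionally on $\mathcal H_j$ and take expectations. Using (6), the potential of child $j$ satisfies
$$\delta_j\le2B\nu_j+qS'/t+2B\mu t\le2B\nu_j+2\eta.$$
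With (12), this gives $B^{-1}\sum_j\delta_j\le2\delta+3\eta$. By (11), the average potential of the leaves is at most
$$2^p(\eta+3\eta)=4\mu D_p.\tag{13}$$

*Step 6: the loss at the leaves.* Let $Y$ be the observations in a leaf. In (10), take $u_i'$ to be the clipped value of $x^\top O^{(i)}$ for $i\in\mathcal C_g$, and $x^\top\bar U^{(i)}$ otherwise. Given the tree, $\zeta$ is centered and independent of $V$. Since $n_h\kappa\rho^2s_p^2=1$,
$$\mathsf I(V;Y\mid\mathcal H)\le\tfrac12\mathbb E\|V\|_F^2+\Lambda\le\mu D_p.$$
By (13), the average of $\mathsf D(V\mid\mathcal H,Y)$ over leaves is at most $5\mu D_p$.

Define $\hat V\in\mathbf E$ as follows. For $i\in\mathcal C_g$ and a basis vector $x$ of $E^g$, let $x^\top\hat V^{(i)}$ be the average of $(\hat u_i-x^\top O^{(i)})/s_p$ over the $n_h$ repetitions. Then $\hat V$ is determined by $(\mathcal H,Y)$. By (3), (9) and convexity, the loss in the leaf is at least
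$$\tfrac1{400}\|V-\hat V-\zeta/s_p\|_F^2\ge\tfrac1{400}\Big(\tfrac12\|V-\hat V\|_F^2-\|\zeta/s_p\|_F^2\Big).$$

The conditional differential entropy of $V$ is at least $\frac12\mu D_p\log2\pi-\mathsf D(V\mid\mathcal H,Y)$. Gaussians maximize entropy at a given second moment, so
$$\mathbb E\|V-\hat V\|_F^2\ge\mu D_p\exp\Big(-1-\frac{2\,\mathsf D(V\mid\mathcal H,Y)}{\mu D_p}\Big).$$
By Jensen's inequality, the average over leaves is at least $e^{-11}\mu D_p$. By (9),
$$\mathbb E\|\zeta/s_p\|_F^2\le\mu D_pB^p/\rho^2\le e^{-14}\mu D_p.$$
Each phase therefore has expected loss at least $cB^p\mu D_p=c\mu D(B/2)^p$. Now (5), (7) and $\log\rho\le2^p$ give the claimed bound on average. Some realization of the parameter and design attains at least the average. ∎

**Proof of Theorems 1 and 3.** In both theorems $G\le\rho^2$, so $12p\le2\log_2\rho\le2p^2$. Hence $p\ge6$ and $\rho\ge2^{36}$. In both, $d\ge G$.

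For Theorem 1, take $K=\lceil2^{7p+1}S/d^2\rceil$. Then
$$2^{7p}(S+md)/d^2\le K\le2^{8p}S/d^2\le\min\{m,\rho^2\}/8^p.$$
Example 1 is $K$-switchable by Appendix B, and Lemma 1 gives the result.

For Theorem 3, take $K=m$. We have $2^{7p}(S+md)/d^2\le2^{7p+1}m/G\le m\le\rho^2/8^p$. Example 2 is $m$-switchable, so Lemma 1 applies again. Each true logit is within $1$ of $0$ or of $-\beta$. ∎

**Proof of Theorem 2.** First ignore the cap (1). Let $\tilde\Theta_k=\Theta^*-\hat\Theta_k$ and $V_k=\|\tilde\Theta_k\|_{H_k}^2$. Dropping time indices, put
$$\varepsilon=\tilde\Theta^\top\phi,\qquad\bar\varepsilon=\tilde\Theta^\top\bar\phi,\qquad\Delta=f(\Theta^{*\top}\phi)-\hat y.$$
Since $r$ is small,
$$\|\varepsilon\|,\|\bar\varepsilon\|\le1/\rho,\qquad\|\varepsilon-\bar\varepsilon\|\le1/(\rho n),\qquad\|\Delta\|\le1.$$

We have $\Delta=A\varepsilon$, where $A$ averages $J_f$ over a segment within distance $Nr+LN/n\le2Nr$ of $\Theta^{\circ\top}\bar\phi$. Hence $\langle\varepsilon,\Delta\rangle\ge\|\varepsilon\|^2$ and $\|J\varepsilon-\Delta\|\le\|\varepsilon\|/2\le\|\Delta\|/2$. It follows that
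$$\varepsilon^\top(\lambda I+J^2)\varepsilon-2\langle\varepsilon,\Gamma\Delta\rangle\le\tfrac94\|\Delta\|^2-4\sqrt\lambda\|\Delta\|^2\le-\sqrt\lambda\|\Delta\|^2.\tag{14}$$
Replacing $\varepsilon$ by $\bar\varepsilon$ changes the left side by at most $14\sqrt\lambda/n$, because $\|\Gamma\|\le5\sqrt\lambda\rho$.

Let $X_k=H_{k+1}-H_k$ and $g_k=\bar\phi\otimes\Gamma(\Delta+e_{k+1})$. Write $\mathbb E_k$ for expectation given $\mathcal F_k$, which includes the past coins. Since $\Gamma^2\preceq17\lambda(\lambda I+J^2)$,
$$\mathbb E_kX_k=\bar\phi\bar\phi^\top\otimes(\lambda I+J^2),\qquad\mathbb E_kg_kg_k^\top\preceq34\lambda\,\mathbb E_kX_k.$$
By nonexpansiveness of the projection, the value of $V_{k+1}$ before rounding is at most
$$V_k+\langle\tilde\Theta_k,X_k\tilde\Theta_k\rangle-2\langle\tilde\Theta_k,g_k\rangle+\langle g_k,H_k^{-1}g_k\rangle.$$
Also $\mathbb E\|H_n\|\le3n\rho^2N^2$. Rounding therefore adds at most $4r^2n^{-2}\mathbb E\|H_n\|\le3/n$ in expectation. Summing with (14) and $V_0\le1/4$ gives
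$$\sqrt\lambda\sum_k\mathbb E\|\Delta_k\|^2\le18\sqrt\lambda+34\lambda\sum_k\mathbb E\operatorname{tr}(H_k^{-1}X_k).$$
The eigenvalues of $H_k^{-1}X_k$ lie in $[0,2]$, where $x\le2\log(1+x)$. So the last sum is at most $2\mathbb E\log(\det H_n/\det H_0)\le2md\log(3n)$. Thus
$$\mathbb ER_n\le9+34\sqrt\lambda\,md\log(3n).\tag{15}$$

We next bound the length of the list in two ways. First, let $\bar\Sigma_k=N^2I+\sum_{j<k}\bar\phi_j\bar\phi_j^\top$. Since $H_k\succeq\lambda\bar\Sigma_k\otimes I$,
$$\sum_k\pi_k\le\frac{2\rho^2}\lambda\sum_k\bar\phi_k^\top\bar\Sigma_k^{-1}\bar\phi_k\le\frac{4\rho^2}\lambda d\log(1+n)=:z.$$
As $\mathbb E\exp\sum_k(b_k-(e-1)\pi_k)\le1$, the length exceeds $3z$ with probability at most $e^{-z}\le1/n$.

Second, each stored term multiplies $\det H_k$ by at least $3/2$. By Markov's inequality, $\|H_n\|\le3n^2\rho^2N^2$ with probability at least $1-1/n$. On that event the length is at most $3md\log(3n^2)$.

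The cap is therefore exceeded with probability at most $1/n$. Each round costs at most $1/2$, so freezing adds at most $1/2$ to (15).

Every stored number takes $O(\log n)$ bits. For $\log_2\pi_k$, this follows from $H_k\preceq3^kH_0$, which gives $\pi_k\ge3^{-k}(nd\rho)^{-2}$ when $\bar\phi_k\ne0$. The state thus has at most
$$C_1\big(\min\{\rho^2/\lambda,m\}\,d^2\log^2n+md\log n\big)$$
bits, with $C_1$ absolute. Take $\lambda=\max\{1,2C_1\rho^2d^2\log^2n/S\}$ for the first claim and $\lambda=1$ for the second. ∎

**Proof of Corollary 1.** Both $G$ and $\log n$ are $\rho^{o(1)}$, and $md\le d^2$. For large $\rho$, Theorem 2 applies for every $s>0$, and Theorem 1 applies for $s<\min\{a,2\}$. Substitute $\rho d/\sqrt S=\rho^{1-s/2+o(1)}$, and use the second claim of Theorem 2 when $s>a$. ∎

**Proof of Proposition 1.** Let $V_k=\operatorname{tr}(\tilde\Theta_k^\top\Sigma_k\tilde\Theta_k)$ and $v_k=\phi_k^\top\Sigma_{k+1}^{-1}\phi_k\le1/(2\rho)$. Assumption 3 gives $\langle\varepsilon,\Delta\rangle\ge\max\{\|\varepsilon\|^2,\|\Delta\|^2/\rho\}$. Hence
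$$\mathbb E_kV_{k+1}-V_k\le\|\varepsilon\|^2-2\langle\varepsilon,\Delta\rangle+v_k(\|\Delta\|^2+m)\le-\frac{\|\Delta\|^2}{2\rho}+mv_k.$$
Sum over $k$, using $V_0\le2\rho N^2r^2$ and $\sum_kv_k\le d\log(1+n)$. ∎

## B Auxiliary Result and Verification of Examples

The following lemma says that a nearly Gaussian vector in a poorly remembered subspace looks nearly isotropic. Its proof spreads the information about the subspace over many conditionally independent copies. This standard device plays the role of the high moments in Sharan et al. (2019).

**Lemma 2.** *Let $E^1,\dots,E^K$ have dimension $Bw$, with $w\ge8$. Let $W^g\subset E^g$ be random $w$-dimensional subspaces whose joint law has divergence $\sigma$ from the product of uniform laws. Let $A\in\mathbf W$ be a random matrix with $q$ columns in each $W^g$, and let $\nu=\mathsf D(A\mid\mathbf W)$. For every positive multiple $t\le w/4$ of $q$, the divergence of the law of $\sqrt BA$ from the standard Gaussian on $\mathbf E$ is at most*
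$$2B\nu+q\sigma/t+2BKqt.$$

**Proof.** Assume that $\sigma$ and $\nu$ are finite. Take $s=t/q$ copies of $A$ that are independent given $\mathbf W$, and let $\mathsf P$ be their joint law. Let $X^g$ collect their $t$ columns in $E^g$.

Let $\mathsf Q$ be the law obtained with uniform independent subspaces and independent standard Gaussian columns within them. Let $\mathsf N$ be the law with independent $\mathcal N(0,I/B)$ columns in the spaces $E^g$. Data processing gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\sigma+s\nu.$$

Under both $\mathsf Q$ and $\mathsf N$, the $X^g$ are independent and invariant under rotations of $E^g$. The likelihood ratio is therefore that of the Gram matrices $\Omega_g=X^{g\top}X^g/w$. These have Wishart densities proportional to
$$(\det\Omega)^{(v-t-1)/2}e^{-v\operatorname{tr}\Omega/2},$$
with $v=w$ under $\mathsf Q$ and $v=Bw$ under $\mathsf N$ (Muirhead, 1982, §3.2). Thus
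$$\frac{d\mathsf Q}{d\mathsf N}=c_*e^{2(B-1)\Psi},\qquad\Psi=\frac w4\sum_g(\operatorname{tr}\Omega_g-\log\det\Omega_g-t)\ge0.$$
The ratio integrates to one, so $c_*\le1$.

We claim that $\log\mathbb E_{\mathsf Q}e^\Psi\le Kt^2$. By Bartlett's decomposition (ibid.), $w\Omega_g=TT^\top$ with $T$ lower triangular and independent entries. Here $T_{ij}\sim\mathcal N(0,1)$ for $i>j$, and $T_{ii}^2\sim\chi^2_{w-i+1}$. Each off-diagonal entry contributes a factor $\mathbb Ee^{T_{ij}^2/4}=\sqrt2$. With $b=w/4\ge2$ and $z=(i-1)/2\le b/2$, the $i$th diagonal entry contributes
$$(w/e)^b\,\mathbb E\big[T_{ii}^{-2b}e^{T_{ii}^2/4}\big]=(4b/e)^b\,2^{-z}\,\frac{\Gamma(b-z)}{\Gamma(2b-z)}.$$
At $z=0$, Stirling's bounds make its logarithm at most $\frac12\log2+\frac1{12b}\le\frac12$. Since $\log x-1/x\le(\log\Gamma)'(x)\le\log x$, the derivative of this logarithm on $[0,b/2]$ is at most $\log(3/2)+2/b\le2$. The logarithm is therefore at most $i-\frac12$. Summing over all entries gives at most $t^2$ per group, which proves the claim.

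For standard Gaussian columns in $\mathbf W$, the law of $\Psi$ does not depend on $\mathbf W$. The Donsker–Varadhan inequality, applied conditionally on $\mathbf W$, therefore gives $\mathbb E_{\mathsf P}\Psi\le s\nu+Kt^2$. Consequently
$$\mathrm{KL}(\mathsf P\|\mathsf N)\le\sigma+s\nu+2(B-1)(s\nu+Kt^2).$$
Since $\mathsf N$ is a product over the $s$ copies, the left side is at least $s$ times the divergence of one copy. Divide by $s$. ∎

**Example 1.** Assumptions 1, 2 and 4–6 of Anonymous (2027) are immediate, with $m_f=1$ and $M_f=\rho$. Componentwise,
$$f'(x)\big(f(x)-f(x^*)\big)(x-x^*)\ge\big(f(x)-f(x^*)\big)^2/\rho.$$
So Assumption 3 of that paper holds with $\delta=2/\rho$, $c_1=2$ and $c_2=0$. The Jacobian is $(\rho/2)$-Lipschitz, so every $r\le1/(6\rho)$ is small.

Let $d\ge6$ and $K\le m$. The last $d-3$ coordinates are free. Take as groups consecutive intervals of length $q=\lfloor m/K\rfloor$. For $\mathcal C_g=\{i_0,\dots,i_1\}$, put
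$$c_g=\Big(-\frac{(i_0-\frac12)(i_1+\frac12)}{m^2},\ \frac{i_0+i_1}m,\ -1,\ 0,\dots,0\Big)^\top.$$
Then $\|c_g\|^2\le6$ and $(\Theta^{\circ\top}c_g)_i=8(i-i_0+\frac12)(i_1+\frac12-i)$. This is at least $2$ on $\mathcal C_g$ and at most $-6$ elsewhere. Under perturbations in $[-1,1]^m$, the link is therefore affine, with slope $\rho$ on $\mathcal C_g$ and slope $1$ elsewhere. Conditions (2) and (3) hold with $\kappa=1$ and $\hat u=(\hat y-f(\Theta^{\circ\top}c_g))/\rho$.

**Example 2.** This is an instance of Example 3 of Anonymous (2027). Suppose that $m\le\rho^2$. The last $d-m$ coordinates are free. Take $\mathcal C_g=\{g\}$, let $c_g$ be the $g$th coordinate vector, and set $\kappa=\rho^{-2}=e^{1-\beta}$.

For $u\in[-1,1]^m$, the class probabilities satisfy $v_i\le\kappa$ for $i\notin\{g,m+1\}$. The Hessian of the log-partition function is at most $\operatorname{diag}(v_1,\dots,v_m)$, so Taylor's theorem gives (2).

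The partition function is at most $2+e$. Hence $v_g,v_{m+1}\ge1/14$, and $u_g=\log v_g-\log v_{m+1}$. For predicted probabilities $\hat v$, put
$$\hat u_g=\log\max\{\hat v_g,\tfrac1{14}\}-\log\max\{\hat v_{m+1},\tfrac1{14}\}.$$
Then $|u_g-\hat u_g|\le14\|v-\hat v\|_1$. Pinsker's inequality gives $\mathrm{KL}(v\|\hat v)\ge(u_g-\hat u_g)^2/392$, which proves (3).
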